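# Randomised GP-UCB with a Vanishing Trade-off Parameter: Exact Regret Exponents for the Linear Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised GP-UCB draws its trade-off parameter $\beta_t$ from a distribution, with the aim of making it smaller without losing a regret bound. We determine how far this can be taken for the linear kernel on the unit ball, in every dimension $d\ge2$. If $\mathbb E\beta_t=O(t^{-q})$, the smallest possible exponent of the Bayesian regret is $(2+q)/4$ for $q\le1$, $(1+2q)/4$ for $1\le q\le 3/2$, and $1$ beyond that. The lower bound covers data-dependent choices of $\beta_t$, and a gamma distribution attains it. In particular, sub-linear regret is possible with $\sum_t\mathbb E\beta_t<\infty$. Both bounds come from a single test on the distribution of $\beta_t$.

## 1 Introduction

When experiments are expensive, one would like to spend as little on exploration as possible. In GP-UCB [Srinivas et al., 2010] this spending is set by a trade-off parameter $\beta_t$, whose theoretical value is widely regarded as too large. Berk et al. [2020] proposed drawing it from a gamma distribution, a method they call RGP-UCB, so that its mean could be reduced while keeping a Bayesian regret bound. Their mean still grows like $\log t$. Later work has reduced it to $\log\log t$ or to a constant, depending on the setting.

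We ask whether the mean can tend to zero, how quickly, and at what cost in regret. We answer this for the linear kernel on the unit ball. The mean can decay almost as fast as $t^{-3/2}$ while the regret exponent stays below one. This is possible because the nearly greedy iterations amplify the effect of rare, small draws of $\beta_t$.

The paper contributes:

- A test on the distribution of $\beta_t$ that gives matching lower and upper bounds on the regret exponent (Theorems 1 and 2).
- The exact exponent of RGP-UCB for every polynomially decaying shape and scale (Theorem 3).
- The optimal exponent under $\mathbb E\beta_t=O(t^{-q})$ (Theorem 4). For $0<q<3/2$, it is strictly smaller than that of any deterministic schedule satisfying the same constraint.

The linear kernel satisfies the derivative condition quoted by Berk et al., so the lower bound limits any guarantee stated for that whole class of kernels. The upper bounds are claimed for the linear kernel only.

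## 2 Background

This section fixes the model and reviews the closest earlier work.

### 2.1 Bayesian Optimisation

We maximise $f$ over the unit ball of $\mathbb R^d$, $d\ge2$, from observations $y_t=f(x_t)+\epsilon_t$ with independent $N(0,1)$ noise. The Bayesian regret and its exponent are
$$BR_T=\sum_{t=1}^T\mathbb E[f(x^*)-f(x_t)],\qquad r=\limsup_{T\to\infty}\frac{\log BR_T}{\log T}\in[0,1].$$
Like RGP-UCB, the methods considered do not know the horizon. A lower bound $r\ge r_0$ rules out $BR_T=O(T^{r'})$ for every $r'<r_0$. It does not assert that the regret is large at every horizon.

Positive constants $c,C$ may change between lines and may depend on anything fixed, including $d$. The notation $\tilde O$ also hides powers of $\log T$.

### 2.2 Gaussian Process

The prior has kernel $v_0\,x\cdot x'$ with $v_0>0$. Any other noise variance reduces to this model by rescaling. Thus $f(x)=w\cdot x$ with $w\sim N(0,v_0I)$, and $x^*=w/|w|$. Given the history $\mathcal F_t$,
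$$w\sim N(m_t,\Sigma_t),\qquad \Sigma_t^{-1}=v_0^{-1}I+\sum_{i\le t}x_ix_i^\top .$$
Let $V_t$ be the largest eigenvalue of $\Sigma_t$. Let $n_t$ be a corresponding unit eigenvector, chosen as a measurable function of $\Sigma_t$. Put
$$U_t=|n_t\cdot m_t|,\qquad s_t=x_t^\top\Sigma_{t-1}x_t,\qquad g_t=\Sigma_{t-1}x_t/\sqrt{1+s_t}.$$

When discussing one iteration $t$, we write $m,\Sigma,V,n,U$ for the values at time $t-1$ and use primes for time $t$. We drop the index from $x,\beta,s,g$. The usual update gives
$$m'=m+gZ,\quad \Sigma'=\Sigma-gg^\top\succeq\frac{\Sigma}{1+s},\quad \Sigma x=(1+s)\Sigma'x,\quad |g|^2\le Vs, \tag{1}$$
where $Z=Z_t$ is standard normal given $\mathcal F_{t-1},\beta_t,x_t$. We also use the standard log-determinant bound
$$\sum_{t\le T}\log(1+s_t)\le d\log(1+v_0T). \tag{2}$$

### 2.3 Acquisition Functions

A *rule* chooses $\beta_t\ge0$ from the history and fresh randomness, and then queries
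$$x_t\in\arg\max_{|x|\le1}\Big\{m_{t-1}\cdot x+\sqrt{\beta_t\,x^\top\Sigma_{t-1}x}\Big\}.$$
Ties are broken measurably, with $|x_1|=1$. RGP-UCB draws $\beta_t\sim\Gamma(\kappa_t,\theta)$, with shape $\kappa_t$ of order $\log t$ and fixed scale $\theta$.

Takeno et al. [2023; 2024] identified gaps in the original analysis of RGP-UCB, on which we do not rely. Their shifted exponential distribution has constant mean on finite domains and logarithmic mean on continuous ones. They also show that a constant deterministic $\beta_t$ can have linear regret. For the squared exponential kernel, Zheng [2026] obtains nearly optimal regret with a data-dependent $\beta_t$ of mean $O(\log\log t)$. The lower bound on the parameter in that work concerns coverage of $f$ rather than regret.

In our model the optimal regret has order $\sqrt T$ [Rusmevichientong and Tsitsiklis, 2010]. The growth of the design matrix is studied by Banerjee et al. [2022] and Fan et al. [2025]. Ben Yahmed et al. [2026] obtain $\sqrt t$ spectral growth for linear UCB without valid confidence sets. Purely greedy rules can stop learning altogether [Lai and Robbins, 1982; Keskin and Zeevi, 2018]. To our knowledge, none of these works determines the regret under a random parameter with vanishing mean.

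## 3 Proposed Method

We first give the optimal distribution and the test, and then prove the two bounds.

### 3.1 RGP-UCB with Vanishing Shape

For $q\ge0$ and any $\theta>0$, draw independently
$$\beta_t\sim\Gamma\big(t^{-u},\ \theta t^{-b}\big),\qquad u=\min\{q,\tfrac12\},\quad b=q-u. \tag{3}$$
Then $\mathbb E\beta_t=\theta t^{-q}$. To analyse this and other rules, define for $0\le a\le 1/2$
$$\psi_t(a)=\mathbb E\Big[\min\big\{t^{1-a}\sqrt{\beta_t},\ t^{2-4a}\beta_t\big\}\,\mathbf 1\{\beta_t\ge t^{2a-1}\}\Big].$$

The following heuristic explains the definition and is not used in the proofs. Suppose that $V_t$ has stalled at $v=t^{-a}$. A draw above $1/(tv^2)$ displaces $U_t$ by about $\sqrt{\beta}\,v^{3/2}$. Smaller draws only multiply $U_t$ by noise of relative size $v$. This noise carries the displacement up to $\sqrt v$, where learning restarts, with probability about $v\sqrt\beta$. That accounts for the indicator and the first term. Displacements less than $v^{-2}$ iterations apart add in squares, which accounts for the second.

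### 3.2 Theoretical Analysis

We start with one iteration. Part (a) below is analogous to the optimality conditions for a trust-region step [Moré and Sorensen, 1983].

**Lemma 1.** *Let $t\ge2$, let $\nu$ be the maximum of the acquisition function, and put $\xi=\sqrt{\beta/s}$. Almost surely, $|x|=1$, $|m|\le\nu\le|m|+\sqrt{\beta V}$, and the following hold.*

*(a) $m=(\nu I-\xi\Sigma)x$, $\ \xi V\le\nu$, $\ |\xi\Sigma x|^2\le\beta V$, and $m^\top\Sigma m\le|m|^2s$.*

*(b) $|x-x^*|^2\le 8(|w-m|^2+\beta V)/|w|^2$.*

*(c) $|n'\cdot x|\le|n\cdot x|$. If $(n\cdot x)^2\le1/6$, then $t^{1/3}|n'\cdot x|\le(t-1)^{1/3}|n\cdot x|$.*

*Proof.* We have $m\ne0$ almost surely, so homogeneity gives $|x|=1$. The bounds on $\nu$ are immediate.

(a) The gradient $m+\xi\Sigma x$ is parallel to $x$, and its inner product with $x$ is $\nu$. This gives the identity.

Reflecting $x$ in $n^\perp$ preserves its variance, so optimality gives $0\le(n\cdot m)(n\cdot x)=(\nu-\xi V)(n\cdot x)^2$. If $n\cdot x=0$, then $n\cdot m=0$. The acquisition function at $x+\eta n$ then equals $\nu+\xi V\eta^2/2+o(\eta^2)$, and by homogeneity it is at most $\nu\sqrt{1+\eta^2}$. In either case $\xi V\le\nu$.

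The third claim follows from $|\Sigma x|^2\le Vs$. The fourth follows by comparing $x$ with $m/|m|$.

(b) Apply $\big|y/|y|-w/|w|\big|\le2|y-w|/|w|$ to $y=m+\xi\Sigma x$.

(c) Put $\lambda=1/V$, $\lambda'=1/V'$ and $\phi=n\cdot x$. The Rayleigh quotients of $\Sigma^{-1}+xx^\top$ at $n'$ and $n$ give
$$(n'\cdot x)^2\le\lambda'-\lambda\le\phi^2.$$
Now suppose $\phi^2\le1/6$ and use the test vector $n-(\phi/t)x$. Since $x^\top(\Sigma^{-1}-\lambda I)x\le t-1$,
$$\lambda'-\lambda\le\frac{\phi^2(1-1/t)}{1-2\phi^2/t}\le\phi^2(1-1/t)^{2/3}.\qquad\square$$

Define the learning exponent
$$\alpha=\liminf_{t\to\infty}\frac{\log(1/V_t)}{\log t}\in[0,1].$$
The next lemma relates it to the regret. The link between regret and estimation error on the sphere is due to Rusmevichientong and Tsitsiklis [2010].

**Lemma 2.** *Almost surely $\alpha\ge1-r$. If $\mathbb E\beta_t=O(\log 2t)$, then almost surely on $\{\alpha>0\}$ we have $\alpha\le1/2$, $m_t\to w$ and $U_t\to0$.*

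*Proof.* Let $P$ project onto $x^\perp$. The regret of one iteration is at least $|Pw|^2/(2|w|)$. Given $\mathcal F_{t-1}$ and $x$, we have $\mathbb E|Pw|^2\ge V-s\ge0$.

Every Gaussian vector $G$ satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$, and hence $(\mathbb E|G|)^2\ge\mathbb E|G|^2/3$. Conditional Cauchy–Schwarz therefore gives
$$BR_T\ge\frac16\,\mathbb E\sum_{t\le T}\frac{V_{t-1}-s_t}{|m_{t-1}|+\sqrt{dv_0}}.$$
The martingale $m_t$ is almost surely bounded, and $\sum_{t\le T}s_t=O(\log T)$ by (2). Markov's inequality and Borel–Cantelli along powers of two give $TV_T=O(T^{r'})$ almost surely for each $r'>r$. This proves the first claim.

Borel–Cantelli also gives $|w-m_t|^2=O(V_t\log t)$ and $\sum_{i\le t}\beta_i\le t^{1+o(1)}$. On $\{\alpha>0\}$ it follows that $m_t\to w$. By Lemma 1(b),
$$S_t:=\sum_{i\le t}|x_i-x^*|^2\le t^{1-\alpha+o(1)}.$$
Testing $\Sigma_t^{-1}$ on a unit vector orthogonal to $x^*$ gives $1/V_t\le1/v_0+S_t$, so $\alpha\le1-\alpha$. Finally, $t(n_t\cdot x^*)^2\le2/V_t+2S_t=o(t)$, so $U_t\to0$. $\square$

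For the lower bound we use a smoothed power below one, a standard Lyapunov function for multiplicative noise [Khasminskii, 2012].

**Lemma 3.** *Let $0<p<1$, $\varepsilon>0$ and $\Phi(y)=(y^2+\varepsilon^2)^{p/2}$. For $|\rho|$ sufficiently small,*
$$\mathbb E\Phi(y(1+\rho Z))\le(1-c\rho^2)\Phi(y)+C\rho^2\varepsilon^p.$$
*The constants and the threshold on $\rho$ depend only on $p$.*

*Proof.* Put $\omega=y^2/(y^2+\varepsilon^2)$ and $\zeta=\omega(2\rho Z+\rho^2Z^2)>-1$. The left side is $\Phi(y)\,\mathbb E(1+\zeta)^{p/2}$. The function $(1+\zeta)^{p/2}$ lies below its cubic Taylor polynomial, so
$$\mathbb E(1+\zeta)^{p/2}\le1+\tfrac p2\rho^2\big(\omega-(2-p)\omega^2\big)+C\rho^4.$$
Now use $\omega-(2-p)\omega^2\le-(1-p)+3(1-\omega)$ and $(1-\omega)\Phi(y)\le\varepsilon^p$. $\square$

**Theorem 1 (lower bound).** *Consider any rule, possibly data-dependent, with $\mathbb E\beta_t=O(\log2t)$. Then $r\ge1/2$. If $0\le a<1/2$ and $\sup_t\psi_t(a)<\infty$, then $\alpha\le a$ almost surely, and $r\ge1-a$.*

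*Proof.* The first claim follows from Lemma 2. For the second, fix $\delta>0$ with $a_1=a+\delta\le1/2$. We show that, almost surely,
$$\alpha>a_1\quad\Longrightarrow\quad\alpha\ge a_1+\delta/10. \tag{4}$$
This suffices. If $a<\alpha\le1/2$, letting rational $\delta$ increase to $\alpha-a$ contradicts (4). Hence $\alpha\le a$, and Lemma 2 gives $r\ge1-a$.

*Localisation.* Fix an integer $H\ge1$ and a sufficiently large power of two $t_0$. Let $\tau$ be the first $t\ge t_0$ at which one of
$$V_t\le t^{-a_1},\qquad 1/H\le|m_t|\le H,\qquad U_t\le1/(5H)$$
fails. By Lemma 2, the countably many events $\{\tau=\infty\}$ cover $\{\alpha>a_1\}$ up to a null set.

For a power of two $T\ge t_0$, set
$$v=T^{-a_1},\qquad \varepsilon=T^{-1-\delta}v^{-3/2},\qquad p=1-\delta/2,\qquad Y_t=(t/T)^{1/3}U_t .$$
Then $v^2\ge1/T$ and $1/T\le\varepsilon\le\sqrt v\,T^{-\delta}$.

Consider an iteration $T<t\le\min\{2T,\tau\}$, so that $V\le v$. Write $\mathbb E_Z$ for expectation over its observation. The vector $n'$ does not depend on that observation. By (1) and Lemma 1(a),
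$$\begin{gathered}U=(\nu-\xi V)|n\cdot x|,\qquad n'\cdot m=\big(\nu-\xi(1+s)V'\big)(n'\cdot x),\\ n'\cdot g=\sqrt{1+s}\,V'(n'\cdot x),\qquad V\le(1+s)V'\le(1+s)V.\end{gathered} \tag{5}$$
Call the iteration *weak* if $\xi V\le\nu/2$, and *strong* otherwise.

*Weak iterations.* Lemma 1(a) gives $|m|\ge\nu/2$, so $1/H\le\nu\le2H$. Also $|n\cdot x|\le2HU\le2/5$, so the second part of Lemma 1(c) applies. As $t_0$ is large, $s\le1/2$, and
$$\nu/4\le\nu-\xi(1+s)V'\le\nu-\xi V.$$
Consequently $(t/T)^{1/3}|n'\cdot m|\le Y_{t-1}$. By (5), $n'\cdot m'=(n'\cdot m)(1+\rho Z)$ with $V/(3H)\le\rho\le5HV$. Lemma 3 yields
$$\mathbb E_Z\Phi(Y_t)\le\Phi(Y_{t-1})-cV^2U^p+Cv^2\varepsilon^p. \tag{6}$$
Testing $\Sigma'$ on $n$ also gives
$$V-V'\le(n\cdot g)^2\le4H^2V^2U^2. \tag{7}$$

*Strong iterations.* Put $\gamma_t=\beta_tv^3$ for these iterations and $\gamma_t=0$ for all others. The inequality $\xi V>\nu/2$ gives $s\le4H^2\beta v^2$. Hence
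$$V-V'\le|g|^2\le C\gamma_t. \tag{8}$$
Since $s\ge1/(t+1/v_0)$, it also gives $\beta\ge cT^{2a_1-1}\ge t^{2a-1}$.

By (5) and Lemma 1(a), $U\le\xi V|n\cdot x|\le\sqrt{\beta V}$. The coefficient $\nu-\xi(1+s)V'$ lies in $[-\xi Vs,\ \nu-\xi V]$, so Lemma 1(c) gives
$$|n'\cdot m|\le\max\{U,\ s\sqrt{\beta V}\}\le\max\{U,\sqrt{\gamma_t}\}.$$
It follows that
$$\mathbb E_ZY_t^2\le Y_{t-1}^2+U^2/T+C\gamma_t\le Y_{t-1}^2+C\gamma_t,$$
where the last step uses $v^2\ge1/T$. By Jensen's inequality,
$$\mathbb E_Z\Phi(Y_t)\le\Phi(Y_{t-1})+Ch(\gamma_t),\qquad h(\gamma):=\min\{\gamma^{p/2},\varepsilon^{p-2}\gamma\}. \tag{9}$$

*Summing over $T<t\le2T$.* At a strong iteration,
$$h(\gamma_t)\le\varepsilon^{p-1}\min\{\sqrt{\gamma_t},\gamma_t/\varepsilon\}\le\varepsilon^{p-1}\sqrt v\,T^{-\delta}\min\{T^{-a}\sqrt{\beta_t},\,T^{1-4a}\beta_t\}.$$
Such iterations have $\beta_t\ge t^{2a-1}$. Moreover $\varepsilon^{p-1}\le T^{\delta/2}$ and $Tv^2\varepsilon=\sqrt v\,T^{-\delta}$. Boundedness of $\psi_t(a)$ therefore gives
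$$Tv^2\varepsilon^p+\mathbb E\sum_th(\gamma_t)\le C\sqrt v\,T^{-\delta/2}\le CT^{-p\chi},\qquad \chi:=\frac{a_1}2+\frac\delta{10}<\frac13. \tag{10}$$

Let $e_T=\mathbb E[U_T^p\mathbf 1\{\tau>T\}]$. Sum (6) and (9) up to $\min\{2T,\tau\}$ on the event $\{\tau>T\}$. Using $\Phi(U_T)\le U_T^p+\varepsilon^p$, we get
$$2^{p/3}e_{2T}+c\,\mathbb E\sum_{t\text{ weak}}V_{t-1}^2U_{t-1}^p\le e_T+CT^{-p\chi}.$$
As $\chi<1/3$, induction gives $e_T=O(T^{-p\chi})$. The expected sum has the same bound.

Put $\chi'=\chi-\delta/20$. Stopping the summation when $Y_t$ first exceeds $T^{-\chi'}$ gives
$$\mathbb P\Big(\tau=\infty,\ \max_{T\le t\le2T}U_t>T^{-\chi'}\Big)\le CT^{-p\delta/20}.$$
By Markov's inequality and Borel–Cantelli, almost surely on $\{\tau=\infty\}$ and for all large powers of two $T$,
$$\max_{T\le t\le2T}U_t\le T^{-\chi'},\qquad\sum_{t\text{ weak}}V_{t-1}^2U_{t-1}^p\le T^{-p\chi'},\qquad\sum_th(\gamma_t)\le T^{-p\chi'}.$$

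The first two bounds give $\sum_{t\text{ weak}}V_{t-1}^2U_{t-1}^2\le T^{-2\chi'}$. The function $h$ is subadditive and strictly increasing, and $h(T^{-2\chi'})=T^{-p\chi'}$ because $\varepsilon\le T^{-\chi'}$. So the third bound gives $\sum_t\gamma_t\le T^{-2\chi'}$.

By (7) and (8), $V_T-V_{2T}=O(T^{-2\chi'})$. Since $V_t\to0$ on $\{\tau=\infty\}$, summing over powers of two gives $V_T=O(T^{-2\chi'})$. As $2\chi'=a_1+\delta/10$, this is (4). $\square$

For the upper bound we use a smoothed norm, as in the usual proof of Tanaka's formula.

**Lemma 4.** *The function $F(y)=|y|-\varepsilon\log(1+|y|/\varepsilon)$ on $\mathbb R^d$ is convex and $1$-Lipschitz. For $y,G\in\mathbb R^d$,*
$$\mathbb EF(y+GZ)-F(y)\ge\frac{\varepsilon}{30}\min\{l,l^2\},\qquad l=\frac{|G|}{\varepsilon+|y|}.$$

*Proof.* The gradient is $y/(\varepsilon+|y|)$ and the Hessian is at least $\varepsilon(\varepsilon+|y|)^{-2}I$. Hence $\frac12(F(y+G)+F(y-G))-F(y)$ is at least $\varepsilon l^2/8$ for $l\le1$. By convexity it is at least $\varepsilon l/8$ for $l\ge1$, and it does not decrease when $G$ is scaled up. Finally, $\mathbb P(|Z|\ge1)>0.3$. $\square$

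**Theorem 2 (upper bound).** *Let the $\beta_t$ be drawn independently from prescribed distributions with $\mathbb Ee^{c\beta_t}=O(t^C)$ for some $c,C>0$. If $0<a\le1/2$ and $\liminf_t\psi_t(a)>0$, then $BR_T=\tilde O(T^{1-a})$.*

*Proof.* Let $T$ be large and set
$$L=\log T,\quad k=\lceil2L\rceil,\quad J=\lceil L^3\rceil,\quad \ell=\lfloor T/J\rfloor,\quad\Lambda=L^{C_1},$$
where $C_1$ is a large constant. The symbols $\lesssim,\gtrsim$ hide constants and powers of $L$ that do not depend on $C_1$.

For $T<t\le2T$, the event $\{\beta_t>L^2\}$ has superpolynomially small probability and contributes $o(1)$ to $\psi_t(a)$. With $B_t=\{t^{2a-1}\le\beta_t\le L^2\}$, we thus have
$$\mathbb E\big[\min\{T^{-a}\sqrt{\beta_t},\,T^{1-4a}\beta_t\}\mathbf 1_{B_t}\big]\ge c/T. \tag{11}$$

Take $J$ consecutive blocks of length $\ell$ in $(T,2T]$. For a block $(t_0,t_0+\ell]$, put $v=V_{t_0}$. Call it *stalled* if $v\ge\Lambda T^{-a}$ and, for all $t_0\le t\le t_0+\ell$,
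$$\sum_{t_0<i\le t}s_i\le1/k,\qquad|m_t|\le L,\qquad|m_t-m_{t_0}|\le L\sqrt v. \tag{12}$$
The main step is to show that
$$\mathbb P(\text{the block is stalled}\mid\mathcal F_{t_0})\le1/16. \tag{13}$$

Condition on $\mathcal F_{t_0}$. We may assume $v\ge\Lambda T^{-a}$ and $|m_{t_0}|\le L$. While (12) holds, (1) gives
$$\Sigma_t\succeq e^{-1/k}\Sigma_{t_0},\qquad|\Sigma_{t_0}^{1/2}(m_t-m_{t_0})|\le Lv.$$
If $|\Sigma_{t_0}^{1/2}m_{t_0}|>2Lv$, Lemma 1(a) gives $s_t\ge v^2/e$ throughout a stalled block. This is impossible, since $\ell v^2/e>1$. We may therefore assume that $|\Sigma_{t_0}^{1/2}m_t|\le3Lv$ while (12) holds.

*An upper bound on the total gain.* Let $\tau$ be the first time (12) fails, capped at $t_0+\ell$. Put $M_t=\Sigma_t/v\preceq I$ and $W_t=M_t^km_t$. Then
$$W_t=W_{t-1}+G_tZ_t+D_t,\qquad G_t=M_{t-1}^kg_t,$$
where
$$D_t=(M_t^k-M_{t-1}^k)m_t=-\frac1v\sum_{j=0}^{k-1}M_t^j\,g_tg_t^\top M_{t-1}^{k-1-j}m_t .$$
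For $t<\tau$ and $j\ge0$, we have $|g_t^\top M_{t-1}^jm_t|\le\sqrt{s_t}\,|\Sigma_{t-1}^{1/2}m_t|\le3Lv\sqrt{s_t}$. Hence $|D_t|\le3kL\sqrt v\,s_t$, and $\sum_{t<\tau}|D_t|\le3L\sqrt v$. Also $\sum_t|G_t|^2\le\sum_t|g_t|^2\le\operatorname{tr}\Sigma_{t_0}\le dv$.

Define the gain
$$\Delta_t=\mathbb E[F(W_{t-1}+G_tZ_t)-F(W_{t-1})\mid\mathcal F_{t-1}]\ge0,$$
where $F$ has parameter $\varepsilon=\Lambda/(Tv^{3/2})$. Telescoping and the Lipschitz property give
$$\mathbb E\sum_{t\le\tau}\Delta_t\le\mathbb E\Big|\sum_{t\le\tau}G_tZ_t\Big|+2\,\mathbb E\sum_{t<\tau}|D_t|\le(\sqrt d+6L)\sqrt v. \tag{14}$$

*A lower bound on each gain.* Call iteration $t\le\tau$ *calm* if $m^\top\Sigma m\le2|m|^2/\ell$. This is determined before $\beta_t$ is drawn. We claim that calm iterations satisfy
$$\Delta_t\gtrsim\Lambda\sqrt v/T. \tag{15}$$
Write $M=M_{t-1}$ and $W=W_{t-1}$. Note that $|G_t|\gtrsim v|M^{k+1}x|$, and that $\nu\lesssim1$ when $\beta\le L^2$.

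First suppose $|W|\ge\varepsilon$. The component of $W$ on eigenvalues of $M$ below $1/e$ has norm at most $e^{-k}L\le\varepsilon/2$. So $|MW|\ge|W|/(2e)$. Lemma 1(a) gives $|MW|\le\nu|M^{k+1}x|$. Thus $|G_t|\gtrsim v|W|$ whenever $\beta\le L^2$, which has probability at least $1/2$. Lemma 4 gives $\Delta_t\gtrsim\varepsilon v^2=\Lambda\sqrt v/T$.

Now suppose $|W|<\varepsilon$. On $B_t$, the inequality $\xi V\le\nu$ gives
$$s\ge\beta V^2/\nu^2\gtrsim\beta v^2\gtrsim\Lambda^2/T.$$
Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $(1-1/k)V$. On the other eigenspaces, $\nu I-\xi\Sigma\succeq(\nu/k)I$. Therefore
$$x^\top\Sigma(I-P)x\le k^2m^\top\Sigma m/\nu^2\le2k^2/\ell\le s/2,$$
provided $C_1$ is large. It follows that $v|Px|^2\ge s/2\gtrsim\beta v^2$.

On the range of $P$, the eigenvalues of $M$ are at least $(1-1/k)e^{-1/k}$. Hence $|M^{k+1}x|\ge c|Px|$, and $|G_t|\gtrsim\sqrt\beta\,v^{3/2}$ on $B_t$. Lemma 4 and (11) give
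$$\Delta_t\gtrsim\sqrt v\ \mathbb E_{\beta}\big[\min\{v\sqrt\beta,\ Tv^4\beta/\Lambda\}\mathbf 1_{B_t}\big]\gtrsim\Lambda\sqrt v/T.$$
This proves (15).

An iteration that is not calm has $s>2/\ell$ by Lemma 1(a). So at least half the iterations of a stalled block are calm. By (14) and (15), the probability in (13) is $\lesssim1/\Lambda$. Taking $C_1$ large proves (13).

*Combining the blocks.* By (2), the first condition in (12) fails in only $O(L^2)$ blocks. Gaussian tail bounds for $w$ and $(w-m_t)/\sqrt{V_t}$ show that the other two hold in every block, except with probability $O(Te^{-cL^2})$.

Outside that exception, $V_{2T}\ge\Lambda T^{-a}$ forces at least half the blocks to be stalled. By (13), this has probability at most $2^J16^{-J/2}=2^{-J}$. Hence $V_t=\tilde O(t^{-a})$ except with superpolynomially small probability.

By Lemma 1(b), the regret of iteration $t\ge2$ is
$$\tfrac12|w|\,|x-x^*|^2\le4(|w-m|^2+\beta V)/|w|.$$
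The numerator is $\tilde O(t^{-a})$ outside an event of superpolynomially small probability. On that event we bound the regret by $2|w|$ and apply Cauchy–Schwarz. Since $\mathbb E|w|^{-1}<\infty$ for $d\ge2$, summing over $t$ completes the proof. $\square$

## 4 Results

We now apply the test to particular choices of $\beta_t$. All values in this section are proved rather than measured.

### 4.1 Gamma Distributions

**Theorem 3.** *Draw $\beta_t\sim\Gamma(t^{-u},\theta t^{-b})$ independently, with any $u,b\ge0$ and $\theta>0$. Put*
$$a_*=\min\Big\{\frac{1-b}2,\ \frac{2-u-b}4,\ 1-u-\frac b2\Big\}.$$
*Then $r=1-\max\{a_*,0\}$ and $BR_T=\tilde O(T^r)$.*

*Proof.* We have $\mathbb Ee^{\beta_t/(2\theta)}\le2$. Since $1/\Gamma(\kappa)\ge\kappa$ for $0<\kappa\le1$, the gamma density gives $\mathbb P(t^{-b}\le\beta_t\le2t^{-b})\ge ct^{-u}$. If $a_*>0$, this event alone shows that $\psi_t(a_*)\ge c$, and Theorem 2 applies. Otherwise use $BR_T=O(T)$.

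For the lower bound, take $\max\{a_*,0\}<a<1/2$. Then $a$ exceeds one of the three terms defining $a_*$.

- If it exceeds the first, the threshold $t^{2a-1}$ exceeds the scale by a power of $t$, so $\psi_t(a)\to0$.
- If it exceeds the second, then $\psi_t(a)\le t^{2-4a}\mathbb E\beta_t\to0$.
- If it exceeds the third, then $\psi_t(a)\le t^{1-a}\mathbb E\sqrt{\beta_t}=O(t^{1-a-u-b/2})\to0$.

Theorem 1 gives $r\ge1-a$ for each such $a$. It also covers the case $a_*=1/2$. $\square$

### 4.2 Selection of the Trade-off Parameter

**Theorem 4.** *Let $q\ge0$. Among all rules with $\mathbb E\beta_t=O(t^{-q})$, including data-dependent ones, the smallest regret exponent is*
$$r^*(q)=\begin{cases}(2+q)/4,&0\le q\le1,\\ (1+2q)/4,&1\le q\le3/2,\\ 1,&q\ge3/2.\end{cases}$$
*The distribution (3) has $BR_T=\tilde O(T^{r^*(q)})$. In contrast, every rule satisfying a deterministic bound $\beta_t\le Ct^{-q}$ has $r\ge\min\{1,(1+q)/2\}$.*

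*Proof.* On $\{\beta_t\ge t^{2a-1}\}$ we have $\sqrt{\beta_t}\le t^{1/2-a}\beta_t$. Therefore
$$\psi_t(a)\le\min\{t^{3/2-2a},\,t^{2-4a}\}\,\mathbb E\beta_t.$$
This is bounded at $a=1-r^*(q)$, so Theorem 1 gives $r\ge r^*(q)$. Substituting (3) in Theorem 3 gives the matching upper bound.

If $\beta_t\le Ct^{-q}$, then $\psi_t(a)$ is eventually zero for every $a>(1-q)/2$. Theorem 1 gives the last claim. $\square$

Table 1 compares three gamma schedules with the same mean. Shrinking the scale alone does no better than the limit for deterministic schedules. Shrinking the shape alone is optimal up to $q=2/3$. For $2/3<q<3/2$, both must shrink.

| Schedule with mean $\theta t^{-q}$ | $q=1/2$ | $q=3/4$ | $q=1$ | $q=5/4$ |
|---|---|---|---|---|
| Fixed shape, $\Gamma(1,\theta t^{-q})$ | $3/4$ | $7/8$ | $1$ | $1$ |
| Fixed scale, $\Gamma(t^{-q},\theta)$ | $5/8$ | $3/4$ | $1$ | $1$ |
| Optimal, equation (3) | $5/8$ | $11/16$ | $3/4$ | $7/8$ |

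*Table 1: Exact regret exponents, from Theorem 3.*

In the last column, $\sum_{t\ge1}\mathbb E\beta_t$ is finite and can be made arbitrarily small through $\theta$. The optimal schedule still has regret $\tilde O(T^{7/8})$.

### 4.3 Conclusion

For the linear kernel on the ball, we have determined how far the mean trade-off parameter of randomised GP-UCB can be reduced. Any polynomial decay raises the regret exponent above $1/2$. An exponent below one remains achievable exactly when $q<3/2$, and the gamma family proposed by Berk et al. contains an optimal distribution for every $q$. We have not determined the logarithmic factors, the dependence on $d$, or the corresponding exponents for squared exponential and Matérn kernels.
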